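# Tight Regret for Fair Multi-User Dueling Bandits via Pessimistic Welfare Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In the fair multi-user dueling bandit problem, a learner repeatedly compares two of $K$ arms, observes the preferences of up to $D$ parties, and competes with the lottery that maximizes the product of their utilities. Ahmed and Ghasemi (2026) showed that the regret grows as $T^{2/3}$. They left open its dependence on $K$, $D$ and the preference gap $\Delta$. We show that, up to logarithmic factors, the minimax regret is
$$
\min\Big\{T,\ \frac{K\min\{K,\sqrt{D_\Delta}\}}{\Delta^2}+\big(KD_\Delta\min\{K,D_\Delta\}\big)^{1/3}T^{2/3}\Big\},\qquad D_\Delta=\min\{D,1/\Delta\}.
$$
This improves both the known upper bound and the known lower bound by polynomial factors. Our algorithm adapts pessimistic welfare maximization from offline multi-party RLHF and does not need to know $\Delta$. We also determine, up to logarithmic factors, the minimax regret for Egalitarian welfare and the coefficient of $T^{2/3}$ for every isoelastic welfare function. Within that family, the geometric mean is the hardest objective and the two endpoints are among the easiest.

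## 1 Introduction

A system that serves several parties often has to learn their preferences while making decisions that affect them all. When the feedback consists of pairwise comparisons, this is a dueling bandit problem with one preference matrix per party. Ahmed and Ghasemi (2026) formalized it as follows. Each party has a Condorcet winner, and its utility for an arm is proportional to the probability that the arm beats this winner. A lottery over arms is evaluated by the product of the parties' expected utilities. A small instance shows the difficulty.

**Example (2 parties and 4 arms).** Party 1 has winner $b_1$, party 2 has winner $b_2$, and each has utility $0$ for the other's winner. Both have utility $0.9$ for an arm $c_1$ and $0.9+\delta$ for an arm $c_2$. Lotteries over the winners have welfare at most $1/4$, while either compromise has welfare at least $0.81$. However, a duel between $c_1$ and $c_2$ need not reveal anything about their utilities. To find the better compromise, the learner must first discover the divisive arms $b_1,b_2$ and then keep playing them.

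The known bounds on these two costs are far apart, and Ahmed and Ghasemi leave closing the gap as an open problem. We therefore ask:

> *How does the price of learning a fair lottery from duels scale with the number of arms, the number of parties, and the preference gap?*

**Our approach and technical novelty.** We start from an idea of Zhong et al. (2024) in offline multi-party RLHF. They retain party-specific estimates and maximize a pessimistic estimate of social welfare, so that the loss depends only on how well the data cover the optimal policy.

In our problem the corresponding coverage coefficient is the expected number of parties who do not receive their winner under the optimal lottery. This number is small whenever the optimal welfare is not negligible. Taking the worst case separately for each party would add their errors linearly. We instead place a single penalty on the welfare, and show that the errors add in quadrature uniformly over all lotteries.

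The second ingredient concerns finding the winners. Every party answers every duel, so the searches can share comparisons. We show that $D$ winners cost at most about $\sqrt D$ times as much as one, and that this is tight up to logarithms for $D\le K^2$.

Our contributions are the following.

- **Minimax regret for the Nash product.** Theorems 3.3 and 3.4 match in $T,K,D,\Delta$ up to logarithmic factors. Ahmed and Ghasemi expected that closing the gap would require interleaving winner identification with exploitation. Separate phases turn out to suffice.
- **Egalitarian and generalized Gini welfare.** The leading term is $K^{1/3}T^{2/3}$, with only logarithmic dependence on $D$. For Egalitarian welfare the bounds match in all four parameters (Theorem 4.1).
- **The isoelastic family.** We determine the coefficient of $T^{2/3}$ for every exponent $\alpha\le1$ (Theorem 4.2).

The table compares the bounds for the Nash product when $D\le1/\Delta$. It omits logarithms and the trivial cap $T$.

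| Result | Finding the winners | Coefficient of $T^{2/3}$ |
|---|---|---|
| Ahmed and Ghasemi, upper bound | $KD/\Delta^2$ | $(KD^2\min\{K,D\})^{1/3}$ |
| Ahmed and Ghasemi, lower bound | none | $\min\{K,D\}^{1/3}$ |
| This paper, upper and lower bounds | $K\min\{K,\sqrt D\}/\Delta^2$ | $(KD\min\{K,D\})^{1/3}$ |

### 1.1 Related Work

**Fair dueling bandits.** The closest work is Ahmed and Ghasemi (2026), whose feedback model, utilities and regret we use. Besides the problem above, they conjecture that their $T^{2/3}$ lower bound extends to power means and generalized Gini welfare, and they leave upper bounds for those objectives open. Section 4 addresses both points. The exponent $2/3$ is typical when informative actions are costly, as with Borda regret (Saha et al., 2021).

**Multi-party RLHF.** Zhong et al. (2024) analyze pessimistic Nash, Utilitarian and Egalitarian optimization from a fixed dataset. For general preference matrices they construct a pessimistic von Neumann winner under the unilateral coverage condition of Cui and Du (2022). We borrow their pessimistic objective in Section 3 and the unilateral viewpoint in Section 4. Our learner must also collect its data, pay for it, and discover the arms that define the utilities.

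**Welfare with numerical rewards.** Hossain et al. (2021) and Jones et al. (2023) obtain $\sqrt T$ regret for the Nash product, and Zhang et al. (2024) study the geometric mean. In those models an arm's utilities can be sampled by playing that arm alone.

**Tools.** Repeating noisy comparisons inside a tournament is classical (Feige et al., 1994). Our identification lower bound uses the polynomial set system of Kautz and Singleton (1964). Section 4 uses randomized game solving (Grigoriadis and Khachiyan, 1995; Freund and Schapire, 1999) and the allocation rule of Neyman (1934).

## 2 Preliminaries

**Notation.** We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. A *policy* is a probability distribution on $[K]$. Throughout, $K\ge4$, $D\ge2$, $T\ge2$ and $0<\Delta\le1/32$.

### 2.1 Online Data Collection and Comparison Model

There are $m\le D$ parties. Party $d$ has a matrix $P_d\in[0,1]^{K\times K}$ with $P_d(i,j)+P_d(j,i)=1$ and $|P_d(i,j)-1/2|\ge\Delta$ for $i\ne j$. It has a Condorcet winner $a_d$, meaning that $P_d(a_d,j)>1/2$ for all $j\ne a_d$. Its scores and utilities are
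$$
s_d(i)=2P_d(i,a_d)\in[0,1],\qquad u_d(\pi)=\sum_i\pi(i)s_d(i).
$$
Let $G_b=\{d:a_d=b\}$, let $N_i=m-|G_i|$, and let $w$ be the number of distinct winners. Put $\iota=\ln(4KmT)$.

In round $t$ the learner chooses policies $\pi_t,\pi_t'$, and arms $i\sim\pi_t$ and $j\sim\pi'_t$ are drawn independently. The learner observes independent $\mathrm{Bernoulli}(P_d(i,j))$ outcomes, one for each party. It knows $K$, $m$ and $T$.

### 2.2 Social Welfare Function

For a welfare function $J$ of the utility vector, write $J(\pi)=J(u(\pi))$ and let $\pi^*$ be a maximizer. The regret is
$$
R_T=\mathbb E\sum_{t=1}^T\Big[J(\pi^*)-\tfrac12\big(J(\pi_t)+J(\pi_t')\big)\Big].
$$
Let $R_T^*(J)$ be its minimax value over the instances above. We consider three kinds of welfare.

**Nash product.** This is $J_\times(u)=\prod_du_d$, the objective of Ahmed and Ghasemi.

**Generalized Gini welfare.** This is $J(u)=\min_{\lambda\in\Lambda}\langle\lambda,u\rangle$, where $\Lambda$ is the convex hull of the permutations of a probability vector. It includes the Utilitarian mean and the Egalitarian minimum $J_{\rm E}$.

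**Isoelastic welfare.** This is $W_\alpha(u)=(\frac1m\sum_du_d^\alpha)^{1/\alpha}$ for $\alpha\le1$, extended continuously to the boundary. The case $\alpha=0$ is the geometric mean.

## 3 The Nash Product

### 3.1 Pessimistic Nash Welfare with Shared Tournaments

> **Algorithm 1.**
> 1. Find all winners with a shared tournament.
> 2. Duel every arm against every distinct winner $n$ times.
> 3. In all remaining rounds, play a maximizer $\hat\pi$ of the pessimistic welfare (1).
>
> The algorithm stops whenever the horizon is reached.

**Step 1: Shared tournament.** A *match* repeats one duel. Let $r_\ell=\sqrt{2\iota/\ell}$. The match stops at the first $\ell$ at which every party's empirical win rate is more than $2r_\ell$ away from $1/2$. It then reports each party's preferred arm. Results are stored, so no pair is matched twice.

First run a knockout in which the arm preferred by more parties advances, with ties broken arbitrarily. Match its champion $a^\circ$ against all other arms. Let $Z$ be the number of parties for whom $a^\circ$ loses some match. The remaining parties have winner $a^\circ$.

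If $Z\ge1$, set $c=\min\{K,\lceil\sqrt Z\rceil\}$. Split the arms into $\lceil K/c\rceil$ blocks of size at most $c$, and match all pairs inside each block. For each of the $Z$ parties, run a separate knockout among the arms that are unbeaten in their block for that party.

Let $\hat\Delta$ be the smallest stopping radius $r_\ell$ among all matches.

**Step 2: Score estimation.** Set
$$
H=\min\Big\{m,\ Z+\frac{\ln T}{2\hat\Delta}\Big\},\qquad n=\Big\lceil(\iota H)^{1/3}\Big(\frac T{Kw}\Big)^{2/3}\Big\rceil .
$$
For $i\ne a_d$, let $\hat s_d(i)$ be twice the frequency with which party $d$ prefers $i$ in $n$ fresh duels against $a_d$. Set $\hat s_d(a_d)=1$ and $\hat u_d(\pi)=\sum_i\pi(i)\hat s_d(i)$.

**Step 3: Pessimistic optimization.** With $\sigma=60\sqrt{\iota/n}$, maximize
$$
\hat J(\pi)=e^{-\sigma\beta(\pi)}\prod_d\hat u_d(\pi),\qquad \beta(\pi)=\sum_i\pi(i)\sqrt{N_i}.\tag{1}
$$

### 3.2 Sub-optimality and Regret

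We first bound the cost of the tournament.

**Theorem 3.1.** *With probability at least $1-1/T$, Step 1 uses*
$$
\lesssim\ \iota K\min\Big\{K,\sqrt{1+\min_iN_i}\Big\}\big/\Delta^2
$$
*duels. If it finishes, then on the same event it returns every winner correctly, $Z\le2\min_iN_i$, and $\hat\Delta\ge\Delta/4$. Moreover, $P_d(a^\circ,j)\ge1/2+\hat\Delta$ for all $d\in G_{a^\circ}$ and $j\ne a^\circ$.*

The loss of the pessimistic policy is governed by the coverage coefficient
$$
C^*=\sum_d\big(1-\pi^*(a_d)\big)=\sum_i\pi^*(i)N_i .
$$

**Theorem 3.2.** *Given the correct winners and any $n\ge1$, with probability at least $1-1/T$,*
$$
J_\times(\pi^*)-J_\times(\hat\pi)\lesssim\sqrt{\iota(1+C^*)/n}.
$$

*Proof sketch.* To first order, the error in log-welfare is a weighted sum of independent errors, one per party. The weights depend on the policy, and a contraction inequality controls them uniformly. Parties with utility below $1/2$ are treated separately, since each of them at least halves the product. Pessimism then leaves only the penalty at $\pi^*$. The full proof is in Appendix A.2. ∎

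**Theorem 3.3.** *Without knowing $\Delta$, Algorithm 1 achieves*
$$
R_T\lesssim\iota^{3/2}\frac{K\min\{K,\sqrt{D_\Delta}\}}{\Delta^2}+\iota\big(KD_\Delta\min\{K,D_\Delta\}\big)^{1/3}T^{2/3}.
$$

Both terms are necessary, even for a learner that knows $\Delta$.

**Theorem 3.4 (Lower Bound).**
$$
R_T^*(J_\times)\gtrsim\min\Big\{T,\ \frac{K\min\{K,\sqrt{D_\Delta}\}}{\Delta^2\ln K}+\big(KD_\Delta\min\{K,D_\Delta\}\big)^{1/3}T^{2/3}\Big\}.
$$
*If $16D\Delta\le1$, the hard instances have exactly $D$ parties.*

*Proof sketch.* For the $T^{2/3}$ term, we spread the advantage of the best arm thinly over all parties. Each duel then exposes only a small part of it. For the other term, we construct many ways of changing one party's winner, each of which changes the optimal lottery. Any one duel tests only $O(\ln K)$ of them. The full proof is in Appendix B. ∎

## 4 Extension to Other Social Welfare Functions

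Step 1 does not depend on the objective, but the best way to estimate the scores does. Generalized Gini welfare defines a zero-sum game between arms and parties. To solve it, we only sample duels in which one side is drawn from a player's current strategy. This unilateral sampling costs $O(K)$ duels per iteration, whereas covering all relevant pairs costs $Kw$.

**Theorem 4.1.** *For every generalized Gini welfare function $J$,*
$$
\min\{T,K^{1/3}T^{2/3}\}\lesssim R^*_T(J)\lesssim\frac{K\min\{K,\sqrt D\}\ln(KDT)}{\Delta^2}+(K\ln(KD))^{1/3}T^{2/3}.
$$
*The lower bound also holds for every $W_\alpha$. For Egalitarian welfare we have in addition*
$$
R_T^*(J_{\rm E})\gtrsim\min\Big\{T,\ \frac{K\min\{K,\sqrt D\}}{\Delta^2\ln K}\Big\}.
$$

Between the Egalitarian and Utilitarian endpoints, the welfare can be very sensitive to parties with small utility. Define
$$
\kappa_\alpha=\begin{cases}\min\{K,\ D^{1/(1-\alpha)}\},&\alpha\le0,\\[2pt] \min\{K,D\}^{(1-2\alpha)/(1-\alpha)},&0\le\alpha\le1/2,\\[2pt] 1,&1/2\le\alpha\le1.\end{cases}
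$$

**Theorem 4.2.** *For every $\alpha\in(-\infty,1]$ there is $c_\alpha>0$, depending only on $\alpha$, such that*
$$
\frac{c_\alpha(K\kappa_\alpha)^{1/3}}{\ln K}\le\liminf_{T\to\infty}\frac{R_T^*(W_\alpha)}{T^{2/3}}\le\limsup_{T\to\infty}\frac{R_T^*(W_\alpha)}{T^{2/3}}\lesssim\big(K\kappa_\alpha\ln(KD)\big)^{1/3}.
$$

The factor $\kappa_\alpha$ peaks at $\alpha=0$, where it equals $\min\{K,D\}$. It falls to $1$ at both ends of the family. Both theorems are proved in Appendix C.

## 5 Conclusion

Learning a fair lottery from duels has two separate costs: finding the parties' winners, and measuring the other arms against them. For the Nash product, a shared tournament and a pessimistic welfare estimate attain the optimal order of both. For isoelastic objectives, the second cost is not monotone in the degree of inequality aversion.

## 6 Discussion

**Number of parties.** Our minimax value ranges over instances with at most $D$ parties. For the Nash product, the same rate holds with exactly $D$ parties when $16D\Delta\le1$. When $D\Delta$ is large, the product is exponentially small unless most parties share a winner. Requiring exactly $D$ parties may then lower the regret, and we do not characterize that case.

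**Computation.** The logarithm of (1) is concave, so Step 3 is a single convex program over the simplex.

**Future work.** The logarithmic gaps remain open. Theorem 4.2 concerns the leading term only, and the short-horizon behavior of isoelastic welfare may differ. Theorems 3.2 and 4.2 use the independence of the parties' responses, so correlated responses need a separate analysis.

## Appendix A: Technical Details for the Nash Product Upper Bound

### A.1 Proof of Theorem 3.1

Apply Hoeffding's inequality with a union bound over pairs, parties and $\ell\le T$. Every empirical win rate is then within $r_\ell$ of its mean, except with probability at most $K^2mTe^{-4\iota}\le1/T$. We work on this event.

A match that stops at $\ell$ reports correct preferences, and every party's true gap on that pair exceeds $r_\ell$. A match must stop once $3r_\ell<\Delta$. Hence it lasts at most $19\iota/\Delta^2$ duels, and its stopping radius is at least $\Delta/4$. This proves the claims about $\hat\Delta$. A party's winner is unbeaten in its block and wins that party's knockout, so the output is correct.

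If $\min_iN_i<m/2$, the minimizing arm wins every majority vote, so $Z=\min_iN_i$. Otherwise $Z\le m\le2\min_iN_i$.

Finding and checking $a^\circ$ takes at most $2K$ matches, and the blocks take at most $Kc/2$. Each party has at most one unbeaten arm per block, so the separate knockouts take at most $Z(\lceil K/c\rceil-1)$ matches. This number is zero if $c=K$. Otherwise $Z\le c^2$, and it is at most $Kc$. Multiplying the number of matches by their length proves the bound. ∎

### A.2 Proof of Theorem 3.2

Let $\xi_{d,i}=\hat s_d(i)-s_d(i)$, so that $\xi_{d,a_d}=0$. Let $\psi(u)=1/\max\{u,1/2\}$.

**Lemma A.1.** *With probability at least $1-1/T$, we have $|\xi_{d,i}|\le\sigma$ for all $d,i$, and*
$$
Y_i:=\sup_\pi\Big|\sum_d\xi_{d,i}\,\psi(u_d(\pi))\Big|\le\sigma\sqrt{N_i}\quad\text{for all }i.
$$

*Proof.* Fix $i$ with $N_i>0$. For $d\notin G_i$, the estimate $\hat s_d(i)$ averages $n$ variables $X_{d\ell}\in\{0,2\}$, and all $nN_i$ of these variables are independent. Symmetrization with Rademacher signs $\epsilon_{d\ell}$ gives
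$$
\mathbb EY_i\le\frac2n\,\mathbb E\sup_\pi\Big|\sum_{d,\ell}\epsilon_{d\ell}X_{d\ell}\,\psi(u_d(\pi))\Big|.
$$
Write $\psi=2+(\psi-2)$. The constant part contributes at most $4\sqrt{nN_i}$ to the expected supremum.

For the rest we use the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12). It states that if the maps $\phi_k$ are $L$-Lipschitz and vanish at $0$, then
$$
\mathbb E\sup_t\Big|\sum_k\epsilon_k\phi_k(t_k)\Big|\le2L\,\mathbb E\sup_t\Big|\sum_k\epsilon_kt_k\Big|
$$
over any bounded set of vectors $t$. The maps $u\mapsto X_{d\ell}(\psi(u)-2)$ satisfy this with $L=8$. Since $u_d$ is linear in $\pi$, their contribution is at most
$$
16\,\mathbb E\max_j\Big|\sum_{d,\ell}\epsilon_{d\ell}s_d(j)\Big|\le16\sqrt{2nN_i\ln(2K)}.
$$
Thus $\mathbb EY_i\le54\sqrt{\iota N_i/n}$.

Changing one $X_{d\ell}$ changes $Y_i$ by at most $4/n$. By McDiarmid's inequality, $Y_i\le58\sqrt{\iota N_i/n}$ except with probability $e^{-2\iota}$. Hoeffding's inequality gives $\Pr(|\xi_{d,i}|>\sigma)\le2e^{-n\sigma^2/2}$. A union bound finishes the proof. ∎

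**Lemma A.2.** *Suppose that $\sigma\le1/10$ and the event of Lemma A.1 holds. Then there is an absolute constant $C$ such that, for every $\pi$,*
$$
J_\times(\pi)-C\sigma(1+\beta(\pi))\le\hat J(\pi)\le J_\times(\pi)+C\sigma .
$$

*Proof.* Fix $\pi$ and drop it from the notation. Put $e_d=\hat u_d-u_d=\sum_i\pi(i)\xi_{d,i}$. Lemma A.1 and the triangle inequality give
$$
|e_d|\le\sigma,\qquad\|e\|_2\le\sigma\beta,\qquad\Big|\sum_de_d\psi(u_d)\Big|\le\sigma\beta .
$$
Let $h$ be the number of parties with $u_d<1/2$. Let $U,\hat U$ be the products of $u_d,\hat u_d$ over those parties, and let $V,\hat V$ be the products over the others. Then $J_\times=UV\le2^{-h}$. Telescoping gives
$$
|\hat U-U|\le\sigma h(3/5)^{h-1}.
$$
Over the other parties, $|\sum e_d/u_d|\le\sigma\beta+2\sigma h$. Since $y-y^2\le\ln(1+y)\le y$ for $|y|\le1/5$,
$$
Ve^{-\sigma\beta-2\sigma h-4\sigma^2\beta^2}\le\hat V\le Ve^{\sigma\beta+2\sigma h}.
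$$
For the upper bound, these estimates give
$$
\hat J\le\hat UVe^{2\sigma h}\le J_\times+\sigma he^{h/5}\big(2^{1-h}+(3/5)^{h-1}\big)\le J_\times+C\sigma,
$$
because $(3/5)e^{1/5}<1$.

The lower bound is trivial if $\sigma\beta>1$. Otherwise
$$
\hat J\ge\hat UVe^{-6\sigma\beta-2\sigma h}\ge J_\times\,(1-6\sigma\beta-2\sigma h)-\sigma h(3/5)^{h-1},
$$
and $hJ_\times\le1$ completes the proof. ∎

Theorem 3.2 is trivial if $\sigma>1/10$. Otherwise, Lemma A.2 and the optimality of $\hat\pi$ give
$$
J_\times(\hat\pi)\ge\hat J(\hat\pi)-C\sigma\ge\hat J(\pi^*)-C\sigma\ge J_\times(\pi^*)-C\sigma(2+\beta(\pi^*)).
$$
Finally, $\beta(\pi^*)\le\sqrt{C^*}$ by Jensen's inequality. ∎

### A.3 Proof of Theorem 3.3

If $J_\times(\pi^*)<1/T$, every algorithm has regret at most $1$, so assume otherwise. Since $u_d(\pi)\le1-2\Delta(1-\pi(a_d))$, we have $J_\times(\pi^*)\le e^{-2\Delta C^*}$. Therefore
$$
\min_iN_i\le C^*\le\min\Big\{m,\frac{\ln T}{2\Delta}\Big\}\le\iota D_\Delta .
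$$
The failure events of Theorems 3.1 and 3.2 contribute at most $2$ to the regret. Outside them, Theorem 3.1 bounds the length of Step 1 by the first term of the claim.

Apply the same exponential bound to $G_{a^\circ}$ alone, with $\hat\Delta$ in place of $\Delta$. It shows that these parties contribute at most $\ln T/(2\hat\Delta)$ to $C^*$. The other parties contribute at most $Z$, so $C^*\le H$. The stopping rule forces $\hat\Delta<1/4$, so $H\ge1$. Theorem 3.1 also gives
$$
H\le3\iota D_\Delta,\qquad w\le\min\{K,1+Z\}\lesssim\iota\min\{K,D_\Delta\}.
$$
Steps 2 and 3 therefore cost at most
$$
\min\{T,Kwn\}+CT\sqrt{\iota H/n}\lesssim(\iota KwH)^{1/3}T^{2/3}.
$$
Here the rounding of $n$ is absorbed by $\min\{T,Kw\}\le(Kw)^{1/3}T^{2/3}$. Substituting the bounds on $H$ and $w$ proves the theorem. ∎

## Appendix B: Technical Details for the Nash Product Lower Bound

We use Pinsker's inequality, the chain rule for relative entropy, and the bound
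$$
\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(q))\le\frac{(p-q)^2}{q(1-q)}.
$$
Since $\min\{T,a+b\}\le\min\{T,a\}+\min\{T,b\}$, it suffices to prove the two terms of Theorem 3.4 separately.

### B.1 A Family of Hard Instances

Choose a set $B$ of at most $K/2$ arms, and assign each party a winner in $B$. Every party gives score $0$ to the other arms of $B$. Call the remaining $k\ge K/2$ arms *candidates*.

Fix vectors $x,x'\in[0,1-2\Delta]^m$. In the *null instance*, every candidate has score vector $x$. In *instance $i$*, candidate $i$ has score vector $x'$ instead. For each party, a duel between distinct arms that does not involve its winner is won by the lower index with probability one. All these instances satisfy the conditions of Section 2.1.

**Lemma B.1.** *Suppose that the following hold for some $A,G,I>0$.*

1. *In the null instance, every policy $\pi$ has sub-optimality at least $A\,\pi(B)$.*
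2. *In instance $i$, every policy $\pi$ has sub-optimality at least $G(1-\pi(i))$.*
3. *For any single duel, the relative entropy of the null feedback with respect to the feedback in instance $i$ is at most $I$.*

*Then $R_T^*\ge\min\{Ak/(16I),\ GT/4\}$.*

*Proof.* Let $R$ be the worst-case regret of an algorithm, and suppose that $R\le Ak/(16I)$. By condition 1, the expected number of duels involving $B$ in the null instance is at most $2R/A$.

Instance $i$ differs from the null only on duels between $i$ and $B$. The relative entropies of the full histories therefore sum over $i$ to at most $2RI/A\le k/8$.

Let $X_i=\frac1{2T}\sum_t(\pi_t(i)+\pi_t'(i))$, so that $\sum_iX_i\le1$. Pinsker's and Jensen's inequalities give
$$
\frac1k\sum_i\mathbb E_iX_i\le\frac1k+\frac14\le\frac34 .
$$
By condition 2, some instance has regret at least $GT/4$. ∎

### B.2 The Cost of Estimating Scores

Let $m=\min\{D,\lfloor1/(16\Delta)\rfloor\}$, so that $m\ge2$ and $m\ge D_\Delta/32$. Divide the parties evenly among $w=\min\{m,\lfloor K/2\rfloor\}\ge2$ winners. Each group has at most $2m/w$ members, and each arm of $B$ has mean score at most $2/3$.

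Put $\gamma=1/(8m)\ge2\Delta$ and $v=1-2\gamma\ge7/8$. Note that $v^m\ge3/4$. For $\varepsilon\in(0,1]$, take $x=v\mathbf 1$ and $x'=(v+\varepsilon\gamma)\mathbf 1$.

In the null instance, the AM–GM inequality gives
$$
J_\times(\pi)\le(v-\pi(B)/5)^m\le v^m(1-\pi(B)/5).
$$
So we may take $A=3/20$. In instance $i$, it gives
$$
J_\times(\pi)\le(v+\varepsilon\gamma\pi(i))^m\le(v+\varepsilon\gamma)^me^{-\varepsilon(1-\pi(i))/8}.
$$
So we may take $G=3\varepsilon/64$.

Only one group's responses distinguish the two instances in any duel. Hence we may take
$$
I=\frac{2m}w\cdot2\varepsilon^2\gamma^2=\frac{\varepsilon^2}{16mw}.
$$
With $\varepsilon=\min\{1,(kmw/T)^{1/3}\}$, Lemma B.1 yields
$$
R_T^*(J_\times)\gtrsim\min\{T,(Kmw)^{1/3}T^{2/3}\}.
$$
This is the second term of Theorem 3.4.

### B.3 The Cost of Finding Winners

Keep the same $m$. The arms are now $g_0$, $g_1$ and $k=K-2$ *contenders*. One party is a *guard*, and the other $m-1$ parties are *ordinary*.

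**A set system.** We give each ordinary party a set $S_d$ of contenders. Let $y=\min\{\sqrt{m-1},k/2\}$ and $L=\lceil\log_2k\rceil$.

If $y\ge2$, choose a prime $q\in[y/2,y]$ by Bertrand's postulate. Identify the contenders with distinct polynomials of degree at most $L$ over $\mathbb F_q$. Identify $q^2$ ordinary parties with the points $(z,z')\in\mathbb F_q^2$, and let $S_{(z,z')}=\{f:f(z)=z'\}$. Then $\sum_d(|S_d|-1)_+\ge kq-q^2\ge kq/2$.

If $y<2$, give one ordinary party the set of all contenders. In both cases the remaining sets are empty. Two contenders then lie together in at most $L$ sets, and
$$
Q:=\sum_d(|S_d|-1)_+\gtrsim K\min\{K,\sqrt m\}.
$$

**The null instance.** The guard ranks $g_0$ first, then $g_1$, then the contenders. It has $P(g_0,g_1)=3/4$, and its other comparisons are deterministic.

Ordinary party $d$ orders the contenders with $S_d$ on top. A higher contender beats a lower one with probability $1/2+\Delta$. Let $t_d$ be the top contender. Its remaining comparisons are as follows.

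- Every contender beats $g_1$ with probability $1/2+\Delta$.
- The arm $t_d$ beats $g_0$ with probability $1/2+\Delta$.
- Every other contender, and $g_1$, beats $g_0$ with probability one.

**The alternatives.** For each $d$ and $j\in S_d\setminus\{t_d\}$, alternative $(d,j)$ moves $j$ to the top of party $d$'s order. Comparisons with $g_0$ and $g_1$ are unchanged. Party $d$'s winner becomes $j$, so its score for $g_0$ falls to $0$.

There are $Q$ alternatives. Each pair of arms is reversed in at most $L$ of them, since both arms must belong to $S_d$ and $j$ must be the lower one. A reversal contributes relative entropy at most $9\Delta^2$ per duel.

Let $\tau=\min\{T,\lceil Q/(300L\Delta^2)\rceil\}$. Summing over alternatives shows that one of them has relative entropy at most $9/300<1/32$ over the first $\tau-1$ duels. For this alternative, the law of the policies in the first $\tau$ rounds is within total variation $1/8$ of the null law.

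**No policy is good in both instances.** Let $p=\pi(g_0)$. The guard's utility is at most $(1+p)/2$, and in the alternative party $d$'s utility is at most $1-p$. The two welfare values of $\pi$ therefore sum to at most
$$
(1+p)(2-p)/2\le9/8.
$$
In the null instance, $g_0$ has welfare $(1-2\Delta)^{m-1}\ge7/8$. In the alternative, $g_1$ has welfare at least $7/16$. The two sub-optimalities of any policy thus sum to at least $3/16$.

Each sub-optimality lies in $[0,1]$, so the two regrets sum to at least $\tau(3/16-1/8)$. Hence $R_T^*(J_\times)\ge\tau/32$, which is the first term of Theorem 3.4. ∎

## Appendix C: Technical Details for Other Welfare Functions

### C.1 Proof of Theorem 4.1

**Upper bound.** Run Step 1, whose cost is bounded by Theorem 3.1. Then run $n$ iterations of a game between a maximizing player $p_\ell$ over policies and a minimizing player $\lambda_\ell\in\Lambda$. Iteration $\ell$ collects two vectors.

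- For each arm $i$, draw $d\sim\lambda_\ell$ and duel $i$ against $a_d$. Let $g_\ell(i)$ be twice party $d$'s outcome.
- Draw $i\sim p_\ell$ and duel it against each distinct winner. Let $f_\ell(d)$ be twice party $d$'s outcome in the duel against $a_d$.

This uses at most $2K$ duels. The conditional means of $g_\ell(i)$ and $f_\ell(d)$ are $\sum_d\lambda_\ell(d)s_d(i)$ and $u_d(p_\ell)$.

The players use entropic follow-the-regularized-leader, with gains $g_\ell$ and losses $f_\ell$ respectively. On a closed convex subset of the simplex in $\mathbb R^q$, with linear losses in $[-2,2]$ and step size $\eta$, this method has regret at most $(\ln q)/\eta+4\eta n$ (Shalev-Shwartz, 2012). With $\eta=\sqrt{\ln(Km)/n}$, both regrets are $O(\rho)$, where $\rho=\sqrt{n\ln(Km)}$.

Let $\bar p=\frac1n\sum_\ell p_\ell$. Then
$$
\begin{aligned}
nJ(\pi^*)&\le\mathbb E\sum_\ell\langle\lambda_\ell,u(\pi^*)\rangle
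\le\mathbb E\sum_\ell\langle\lambda_\ell,u(p_\ell)\rangle+O(\rho)\\
&\le\mathbb E\min_{\lambda\in\Lambda}\sum_\ell\langle\lambda,f_\ell\rangle+O(\rho)
\le n\,\mathbb EJ(\bar p)+O(\rho).
\end{aligned}
$$
The last step uses $\mathbb E\max_d|\sum_\ell(f_\ell(d)-u_d(p_\ell))|\lesssim\rho$, which follows from the Azuma–Hoeffding inequality. Take $n=\lceil(T/K)^{2/3}\ln^{1/3}(Km)\rceil$ and play $\bar p$ in all remaining rounds. This gives the stated bound.

**General lower bound.** Every welfare function in the statement is at most the mean utility, with equality on constant vectors. Take any $2\le m\le\min\{K,D\}$ and group the parties as in Appendix B.2. Each group has at most three members.

Let $x=\frac34\mathbf 1$ and $x'=(\frac34+\delta)\mathbf 1$, where $\delta=\min\{1/8,(K/T)^{1/3}\}$. Lemma B.1 applies with $A=1/12$, $G=\delta$ and $I=6\delta^2$, and gives the claim.

**Egalitarian lower bound.** Use the construction of Appendix B.3 with $m=D$. Only the welfare calculation changes.

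In the null instance, $g_0$ has welfare $1-2\Delta$. In an alternative, the policy $\frac13g_0+\frac23g_1$ has welfare $\frac23(1-2\Delta)$. The two welfare values of any policy sum to at most
$$
\frac{1+p}2+\min\Big\{\frac{1+p}2,\ 1-p\Big\}\le\frac43 .
$$
The two sub-optimalities therefore sum to at least $\frac{25}{16}-\frac43>\frac3{16}$. The rest of the argument is unchanged. ∎

### C.2 Proof of Theorem 4.2

The case $\alpha=1$ follows from Theorem 4.1. Fix $\alpha<1$ and write $W=W_\alpha$. For a positive vector $u$,
$$
\partial_dW(u)=\frac1m\Big(\frac{W(u)}{u_d}\Big)^{1-\alpha},\qquad\langle\nabla W(u),u\rangle=W(u).
$$
By concavity, $W(u')\le\langle\nabla W(u),u'\rangle$ for all $u'\ge0$.

Let $u^*=u(\pi^*)$ and $V=W(u^*)$. The uniform policy shows that $V\ge1/K$. The vector $u^*$ is positive. For $\alpha\le0$ this follows from $V>0$, and for $0<\alpha<1$ it follows from the infinite derivative of $u^\alpha$ at $0$. Put $\lambda=\nabla W(u^*)$, and for each winner $b$ put $v_b=\sum_{d\in G_b}\lambda_d^2u_d^*$.

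**Lemma C.1.** *We have $u_d^*\ge Vm^{-1/(1-\alpha)}$ for all $d$, and $\Psi:=(\sum_b\sqrt{v_b})^2\le\kappa_\alpha$.*

*Proof.* First-order optimality gives $\sum_d\lambda_ds_d(i)\le V\le1$ for every arm $i$. Taking $i$ to be a winner $b$ gives $\sum_{d\in G_b}\lambda_d\le1$. Hence $\|\lambda\|_1\le w$. Also $\lambda_d\le1$, which is the first claim.

For $\alpha\le0$, the Cauchy–Schwarz inequality gives
$$
\Psi\le\Big(\sum_d\lambda_d\sqrt{u_d^*}\Big)^2\le V\|\lambda\|_1.
$$
We have $\|\lambda\|_1\le w\le K$, and also $\|\lambda\|_1\le V/\min_du_d^*\le m^{1/(1-\alpha)}$.

For $0<\alpha<1$, let $\theta=(1-2\alpha)/(1-\alpha)$. Since $w\le m$,
$$
\Psi\le m\sum_d\lambda_d^2u_d^*=\frac Vm\sum_d(m\lambda_d)^\theta=\frac{V^{2-2\alpha}}m\sum_d(u_d^*)^{2\alpha-1}.
$$
If $\alpha\le1/2$, Jensen's inequality bounds this by $\|\lambda\|_1^\theta\le w^\theta$. If $\alpha\ge1/2$, the last expression is at most $1$. ∎

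**Upper bound.** In this part, $O(\cdot)$ and $o(\cdot)$ may depend on $\alpha,K,D,\Delta$, but they are uniform over instances. By Lemma C.1, $u^*$ lies in a fixed compact subset of the positive orthant. The function $W$ is smooth near this set.

We first record a stability property. Let $\phi(u)=u^\alpha/\alpha$, or $\phi(u)=\ln u$ if $\alpha=0$. The function $\sum_d\phi(u_d)=m\phi(W(u))$ is $(1-\alpha)$-strongly concave on the unit cube. Since $V\ge1/K$, for small $\varepsilon$ we get
$$
W(u(\pi))\ge V-\varepsilon\quad\Longrightarrow\quad\|u(\pi)-u^*\|_2=O(\sqrt\varepsilon).\tag{2}
$$

*Pilot sample.* Let $n=\lceil(\kappa_\alpha\ln K)^{1/3}(T/K)^{2/3}\rceil$. After Step 1, duel every arm against every winner $\lceil\sqrt n\rceil$ times, and maximize the plug-in welfare. With probability $1-O(1/n)$, all score errors are at most $n^{-1/8}$.

By (2) and the uniform continuity of $W$ on $[0,2]^m$, the estimated optimal utility vector is then $u^*+o(1)$. Substituting it for $u^*$ in the definitions of $\lambda$ and $v_b$ gives estimates $\tilde v_b=(1+o(1))v_b$. If these are undefined, set them all to $1$.

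*Main sample.* Duel every arm against each winner $b$ afresh
$$
n_b=\Big\lceil n\sqrt{\tilde v_b}\Big/\sum_{b'}\sqrt{\tilde v_{b'}}\Big\rceil
$$
times. Commit to a maximizer $\hat\pi$ of the new plug-in welfare. This uses at most $K(n+K)$ duels.

Condition on a successful pilot. Then $1/n_b=O(1/n)$ and $\sum_bv_b/n_b\le(1+o(1))\Psi/n$. With probability $1-O(1/n)$, all new errors $\xi_{d,i}$ are at most $\tau=O(\sqrt{\ln n/n})$ in absolute value.

On this event, continuity and (2) give $u(\hat\pi)=u^*+o(1)$. Local smoothness then shows that $\hat\pi$ is $O(\tau)$-optimal, so (2) gives $u(\hat\pi)=u^*+O(\sqrt\tau)$. Let $\zeta_i=\sum_d\lambda_d\xi_{d,i}$. For $\pi\in\{\hat\pi,\pi^*\}$, Taylor expansion yields
$$
W(\hat u(\pi))-W(u(\pi))=\sum_i\pi(i)\zeta_i+O(\tau^{3/2}).\tag{3}
$$

Each $\zeta_i$ is a sum of independent centered terms bounded by some $M=O(1/n)$. Its variance is at most $q_i=2\sum_d\lambda_d^2s_d(i)/n_{a_d}$. Let $t^*$ be the least $t\ge0$ such that $|\zeta_i|\le\sqrt{2q_it}+Mt$ for all $i$. Bernstein's inequality gives $\Pr(t^*>t)\le2Ke^{-t}$, so $\mathbb Et^*\le1+\ln(2K)$. For both policies,
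$$
\sum_i\pi(i)q_i=2\sum_d\frac{\lambda_d^2u_d(\pi)}{n_{a_d}}\le(2+o(1))\frac\Psi n .
$$
Combining (3), the plug-in optimality of $\hat\pi$, Jensen's inequality and Lemma C.1 gives
$$
\mathbb E[V-W(u(\hat\pi))]\le C\sqrt{\kappa_\alpha\ln K/n}+o(n^{-1/2})
$$
for an absolute constant $C$. Step 1 and the pilot cost $o(T^{2/3})$. The choice of $n$ now proves the upper bound.

**Lower bound.** By Theorem 4.1, we may assume that $\alpha<1/2$ and that $\kappa_\alpha$ exceeds a sufficiently large constant depending on $\alpha$.

Use the family of Appendix B.1 with two kinds of parties. There are $r$ *minority* parties, each with a private winner, with $x_d=z\le2/3$ and $x'_d=(1+\delta)z$. There are also two groups of $h$ parties, each group sharing a winner, with $x_d=x_d'=3/4$. Put
$$
V=W(x),\qquad\varphi=\frac{rz^\alpha}{rz^\alpha+2h(3/4)^\alpha}.
$$
The gradient $\nabla W(x)$ gives weight $\varphi V/(rz)$ to each minority party. It gives total weight at most $2V/3$ to each of the two groups. If $\varphi\le2rz/3$, the tangent bound at $x$ therefore gives condition 1 of Lemma B.1 with $A=V/3$.

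Now use the tangent bound at $x'$ and let $\delta\to0$. Each other candidate falls short of candidate $i$ by $(1+o(1))\delta\varphi V$. Each arm of $B$ falls short by at least $(1/3-o(1))V$. So for small $\delta$, condition 2 holds with $G=\delta\varphi V/2$. Condition 3 holds with $I=z\delta^2$.

Taking $\delta=(K/(z\varphi T))^{1/3}$ gives
$$
\liminf_{T\to\infty}\frac{R_T^*(W)}{T^{2/3}}\gtrsim V\Big(\frac{K\varphi^2}z\Big)^{1/3}.
$$
It remains to choose the parameters. Let $w_0=\min\{K,D\}$, and let $\asymp$ hide constants depending only on $\alpha$.

| Range | $r$ | $h$ | $z$ | $\varphi$ | $\varphi^2/z$ |
|---|---|---|---|---|---|
| $\alpha<0$ | $\lfloor\kappa_\alpha/8\rfloor$ | $\lceil r^{1-\alpha}\rceil$ | $2/r$ | $\asymp1$ | $\asymp\kappa_\alpha$ |
| $\alpha=0$ | $\lfloor h/\ln h\rfloor$ | $\lfloor w_0/8\rfloor$ | $2/r$ | $\asymp1/\ln w_0$ | $\asymp\kappa_0/\ln^3w_0$ |
| $0<\alpha<1/2$ | $\lfloor w_0/8\rfloor$ | $r$ | $(2/r)^{1/(1-\alpha)}$ | $\asymp z^\alpha$ | $\asymp\kappa_\alpha$ |

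In every row, $r+2h\le D$, $r+2\le K/2$ and $V\asymp1$. In the first two rows, $\varphi\le2rz/3$ holds because $rz=2$. In the third row, it holds because $\varphi\le z^\alpha=rz/2$. This proves the lower bound. ∎
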